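# Gaussian Differentially Private $e$-processes: Construction, Lower Bounds, and the Cost of Anytime Validity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much evidence is lost when an $e$-value is published after every observation and the whole sequence must satisfy Gaussian differential privacy ($\mu$-GDP) with $0<\mu\le1$. For i.i.d. data and simple hypotheses whose log-likelihood ratio has finite range $\Delta>0$, the optimal loss in expected log-evidence up to a large time $T$ has order $(\Delta/\mu)\log^{3/2}T$. One $e$-process attains this rate without knowing $T$. Multiplying the likelihood ratio by data-independent log-normal noise, however correlated over time, loses at least order $\log^2T$. More generally, consider any simple hypotheses with finite Kullback–Leibler divergence and a likelihood ratio that is nonconstant under the alternative. We bound the optimal loss above and below by the cost of one private release plus $\mu^{-1}\log^{3/2}T$ times a quantile range of the log-likelihood ratio. The two bounds use different quantile levels. They give the exact order $\log^2T$ for a normal mean, and in every such problem our process is optimal up to a universal factor at infinitely many horizons. We also determine finite-horizon rates for Bernoulli data over a range of parameters, and attain the $\log^{3/2}T$ rate for bounded bets on a bounded mean with an unknown alternative.

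## 1 Introduction

A main reason to report evidence as an $e$-value is that it can be watched as it accumulates. An analyst may look after every observation and stop at any time without losing validity (Ramdas and Wang, 2025). When the observations are confidential, however, each look is a new disclosure, and an early participant contributes to all later ones.

Kuang, Gang and Xia (2026) developed private $e$-values under Gaussian differential privacy (Dong, Roth and Su, 2022). Their canonical mechanism multiplies an $e$-value of log-sensitivity $\Delta$ by a log-normal factor. With $\sigma=\Delta/\mu$, one release costs $\sigma^2/2$ in expected log-evidence. They also study products of such $e$-values, and they close by asking whether Gaussian noise is optimal.

Products allow monitoring in batches, but at a high price. With $m$ batches up to time $T$, the noise costs $m\sigma^2/2$, while the evidence withheld during the longest batch has order at least $T/m$. The worst loss therefore has order at least $\sqrt T$. This paper determines the order of the loss that is unavoidable. For a bounded log-likelihood ratio it is $\sigma\log^{3/2}T$, and no choice of correlated log-normal noise attains it.

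### 1.1 Related Work

Csillag and Mesquita (2025) introduced multiplicative privatization of $e$-values and used batch products for monitoring. Under pure differential privacy, Jacobsen et al. (2026) found the optimal growth rate for simple hypotheses. Their $e$-process attains it up to a constant factor after an initial period. We study the additive loss relative to the non-private likelihood ratio. Corenflos (2026) studies an additive cost of anytime validity without privacy.

Publishing running sums is the continual counting problem (Dwork et al., 2010; Chan, Shi and Song, 2011). Bairaktari, Dahl and Larsen (2026) and Harrison and Leeman (2026) proved that its optimal maximum error under approximate privacy has order $\log^{3/2}T$. These are the results closest to our lower bound. They concern two-sided error on worst-case streams. An $e$-value may understate the evidence by a large amount at a few times, and it only needs to perform well on an i.i.d. stream from the given alternative. Their theorems therefore do not directly bound its loss.

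Our proof shares with those papers, and with Ghazi et al. (2023), the idea of locating a changed record by a random descent of a tree. The descent used here is designed for one-sided error under an exponential moment constraint.

Our construction combines the tree counter with the sparse vector technique (see Dwork and Roth, 2014). Gaussian threshold noise appears in Zhu and Wang (2020), and exponential query noise in Durfee (2023). Steinke and Ullman (2016) used the technique to correct large Gaussian errors.

### 1.2 Our Contributions

Throughout, $0<\mu\le1$. The lower bounds concern i.i.d. data.

1. **A private $e$-process with small loss.** For any product of fixed or privately chosen bets with log-range at most $\Delta$, we construct a $\mu$-GDP $e$-process that loses $O(\sigma\log^{3/2}(2t)+\sigma^2+1)$ at every time $t$. It remains valid for stopping rules that see the raw data.

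2. **A lower bound for all mechanisms.** For simple hypotheses with a bounded, nonconstant log-likelihood ratio, this rate is optimal at large horizons. The bound applies even if each release is only required to be an $e$-value on its own.

3. **General simple hypotheses.** Assuming only finite divergence and a nonconstant likelihood ratio, we separate the cost of one release from the cost of continuous release. Our bounds determine the optimal order at every large horizon satisfying a regularity condition, and every problem has infinitely many such horizons.

4. **Finite horizons and composite hypotheses.** For Bernoulli data, in a stated parameter range, Gaussian noise stops being rate-optimal once $\sigma^2\log T$ is large. For bounded bets on a bounded mean, the rate $\log^{3/2}T$ is attainable without knowing the alternative. It is optimal when the mean exceeds the null bound and the best bet is interior.

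### 1.3 Organization

Section 2 fixes definitions. Section 3 analyzes Gaussian noise and presents the construction. Section 4 gives the lower bound and the optimal rates, including the main result, Theorem 3. Section 5 discusses what remains open. The proofs are in the supplement.

## 2 Preliminaries

The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants. We write $\operatorname{osc}f=\sup f-\inf f$.

### 2.1 Differential Privacy Framework

Two streams $x,x'$ are neighbors if they differ in one record. A mechanism $\mathcal M$ is $\mu$-GDP if, for all neighbors and all events $B$,
$$
\mathbb P(\mathcal M(x)\in B)\le\Phi\big(\Phi^{-1}(\mathbb P(\mathcal M(x')\in B))+\mu\big).\tag{1}
$$
A sequential mechanism computes its $t$-th output from the first $t$ records and a random seed independent of the data. It is $\mu$-GDP if every finite prefix of its output is.

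We use the following facts from Dong, Roth and Su (2022).

- Adding standard normal noise to a vector of $\ell_2$-sensitivity $\mu$ is $\mu$-GDP.
- Post-processing preserves GDP, and squared parameters add under adaptive composition. This extends to countably many mechanisms, by approximating the event in (1) with events that involve finitely many outputs.
- For streams differing in $d$ records, (1) holds with $d\mu$. The output laws then have Kullback–Leibler divergence at most $d^2\mu^2/2$.
- For neighbors, the output laws are mutually absolutely continuous, and $\mathcal L=\log\{d\mathcal M(x)/d\mathcal M(x')\}$ satisfies
$$
\mathbb E_{\mathcal M(x)}e^{\lambda\mathcal L}\le e^{\lambda(\lambda+1)\mu^2/2},\qquad\lambda\ge0.\tag{2}
$$

We also use the Donsker–Varadhan inequality
$$
\mathbb E_{\nu'}g\le\mathrm{KL}(\nu'\|\nu)+\log\mathbb E_\nu e^{g}.\tag{3}
$$

### 2.2 $e$-processes and Regret

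Let a sequential mechanism output $\tilde E_t\ge0$. We distinguish three requirements, in increasing strength.

- It is an *$e$-sequence* if $\mathbb E_{H_0}\tilde E_t\le1$ for each $t$.
- It is a *public $e$-process* if $\mathbb E_{H_0}\tilde E_\tau\le1$ for every bounded stopping time of the released values.
- It is an *$e$-process* if this holds for every bounded stopping time of the filtration $\mathcal F_t$ generated by the seed and $X_1,\dots,X_t$.

For simple hypotheses, the records are i.i.d. from $P$ under the null and from $Q$ under the alternative. We assume $K=\mathrm{KL}(Q\|P)<\infty$ and put
$$
\ell=\log\frac{dQ}{dP},\qquad S_t=\sum_{i\le t}\ell(X_i).
$$
The *regret* of an $e$-sequence is
$$
R_t=tK-\mathbb E_Q\log\tilde E_t .
$$
A change of measure gives
$$
\mathbb E_Q\big[\tilde E_te^{-S_t}\big]\le\mathbb E_P\tilde E_t\le1,\tag{4}
$$
so $R_t\ge0$ by Jensen's inequality.

Let $\rho_T$ be the infimum of the regret of a single $\mu$-GDP $e-$value computed from $T$ records. Let $\mathcal R_T$ be the infimum of $\max_{t\le T}R_t$ over all $\mu$-GDP $e$-sequences. Thus $\rho_T$ is the cost of one release and $\mathcal R_T$ is the cost of continuous release.

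## 3 Construction of $\mu$-GDP $e$-processes

### 3.1 The Limit of Gaussian Noise

The direct extension of the canonical mechanism lets its noise be correlated across time.

**Proposition 1.** *Suppose $\operatorname{osc}\ell=\Delta\in(0,\infty)$, and put $\sigma=\Delta/\mu$. Let $\tilde E_t=e^{S_t-\xi_t}$ be a $\mu$-GDP $e$-sequence, where $(\xi_t)$ is any Gaussian process independent of the data. Then for every $T$,*
$$
\frac1T\sum_{t\le T}R_t\ge\frac{\sigma^2\log^2T}{2\pi^2}.
$$

Privacy forces noise of variance about $\sigma^2\log^2T$, and validity forces a downward bias of half that variance. The bias pays for overstatements so large that they almost never occur before time $T$. It is cheaper to check privately that they have not occurred.

### 3.2 Private Certification

**Algorithm 1 (Certification).**

*Input:* statistics $V_1,V_2,\dots$ of sensitivity at most $1$, checked in a fixed order, and fixed thresholds $\gamma_i$ with $\sum_ie^{-\gamma_i/2}\le1$.

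1. For $j\ge1$, put $s_j=8\cdot2^j/\mu$. Draw independent hidden variables $\xi_j\sim\mathcal N(0,1)$ and $\zeta_{ji}\sim\mathrm{Exp}(1)$.
2. Monitor $j$ halts at the first $i$ for which $V_i+s_j\zeta_{ji}>s_j(\xi_j+\gamma_i+4j)$.
3. After each check, report the smallest index $J$ of a monitor that has not halted.

**Lemma 1.** *Algorithm 1 has the following properties.*

*(i) It is $(\mu/\sqrt3)$-GDP.*

*(ii) After finitely many checks, $J$ is almost surely finite, and every statistic checked so far satisfies $V_i\le s_J(\xi_J+\gamma_i+4J)$.*

*(iii) If the $V_i$ are random and independent of the monitors' noise, then*
$$
\mathbb P(J\text{ ever exceeds }j)\le2e^{-4j}+\mathbb P(V_i>s_j\gamma_i/2\text{ for some }i).
$$

Part (ii) has no failure probability, and a single Gaussian variable controls all the checks. This is what makes exact validity possible.

### 3.3 The Certified $e$-process

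Let $\mathcal P$ be any set of distributions. Let $H_0$ state that the conditional law of each $X_t$ given the past lies in $\mathcal P$. A *bet* is a positive function $e$ with $\mathbb E_Pe\le1$ for all $P\in\mathcal P$. Given bets $e_1,e_2,\dots$, write $S_t=\sum_{i\le t}\log e_i(X_i)$. Epoch $k\ge1$ consists of the times $2^{k-1}\le t<2^k$.

**Algorithm 2 (Certified $e$-process).**

*Input:* bets with $\operatorname{osc}(\log e_t)\le\Delta$, and $\sigma=\Delta/\mu$.

1. At the start of epoch $k$, compute the sum of all earlier log-bets and add $\mathcal N(0,12k^2\sigma^2)$ noise.
2. When a dyadic subinterval of epoch $k$ ends, compute its sum and add $\mathcal N(0,6k\sigma^2)$ noise. All noises are independent.
3. At time $t$ in epoch $k$, form an unbiased estimate $\hat S_t$ of $S_t$ from the value in step 1 and at most $k$ values from step 2.
4. Pass $V_t=(\hat S_t-S_t)/\Delta$ to Algorithm 1 with $\gamma_t=6k^{3/2}$, and receive $J$.
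5. Release
$$
\tilde E_t=2^{-J}\exp\Big\{\hat S_t-\Delta s_J(\gamma_t+4J)-\tfrac12\Delta^2s_J^2\Big\}.
$$

**Theorem 1.** *Suppose the bets satisfy $\operatorname{osc}(\log e_t)\le\Delta$. Suppose they are fixed, or are produced by a $(\mu/\sqrt3)$-GDP rule that chooses $e_t$ from $X_1,\dots,X_{t-1}$ and its own randomness. Then Algorithm 2 is a $\mu$-GDP $e$-process for $H_0$. For every stream and every $t$, the expectation over the seed satisfies*
$$
\mathbb E\big[S_t-\log\tilde E_t\big]\le C\big\{\sigma\log^{3/2}(2t)+\sigma^2+1\big\}.
$$

## 4 Optimal Regret

### 4.1 A Lower Bound for All Mechanisms

**Theorem 2.** *There is a universal $T_0$ with the following property. Let $T\ge T_0$ and $T^{-1/100}\le\mu\le1$. Suppose there are $w>0$ and sets $A_0,A_1$, each of $Q$-probability at least $T^{-2/3}$, such that*
$$
w\le\ell(x_1)-\ell(x_0)\le1.001\,w\qquad\text{for all }x_0\in A_0,\ x_1\in A_1.
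$$
*Put $\sigma=w/\mu$. Then every $\mu$-GDP $e$-sequence satisfies*
$$
1+\frac1T\sum_{t\le T}R_t\ge c\min\big\{\sigma^2\log^2T,\ \sigma\log^{3/2}T\big\}.
$$
*For a $\mu$-GDP $e$-process, the minimum may be replaced by $\sigma\log^{3/2}T$.*

The proof arranges time in a ternary tree and descends it at random. Each step has two biases, both computed from the errors $\log\tilde E_t-S_t$. The first moves toward times at which the evidence is overstated. The second is orthogonal to the first and moves toward the location of a changed record. If the errors fluctuate little along the path, the second bias contradicts privacy. If they fluctuate a lot, the first contradicts validity unless the regret is large.

**Remark 1.** The proof uses privacy only through (2). The theorem therefore also holds under the weaker requirement of $(\mu^2/2)$-zero-concentrated differential privacy (Bun and Steinke, 2016).

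### 4.2 General Simple Hypotheses

When $\ell$ is unbounded, its range is replaced by a quantile range under the alternative. For real $t\ge1$, define
$$
q_-(t)=\inf\Big\{y:Q(\ell\le y)\ge\tfrac1{2t}\Big\},\qquad q_+(t)=\sup\Big\{y:Q(\ell\ge y)\ge\tfrac1{2t}\Big\},
$$
and let $W(t)=q_+(t)-q_-(t)$. This function is nonnegative and nondecreasing.

**Theorem 3.** *Fix $0<\mu\le1$. Suppose $\mathrm{KL}(Q\|P)<\infty$ and $\ell$ is not $Q$-almost surely constant. There is a single $\mu$-GDP $e$-process, with regrets $R_t^*$, such that for all sufficiently large $T$,*
$$
c\Big\{\rho_T+\frac{W(\sqrt T)}{\mu}\log^{3/2}T\Big\}\le\mathcal R_T\le\max_{t\le T}R^*_t\le C\Big\{\rho_T+\frac{W(T)}{\mu}\log^{3/2}T\Big\}.
$$
*Moreover, $\max_{t\le T}R_t^*\le C\,\mathcal R_T$ at every sufficiently large $T$ for which*
$$
W(T)\le4W(\sqrt T)\qquad\text{or}\qquad\rho_T\ge\log^3T.\tag{5}
$$
*For every such pair $P,Q$, condition (5) holds for infinitely many $T$.*

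The constants are universal, but the meaning of "sufficiently large" depends on $P$, $Q$ and $\mu$. When $\rho_T\ge\log^3T$, the proof shows that continuous release costs only a constant factor more than one release. In light-tailed models such as the following, the second term dominates.

**Corollary 1.** *Fix $0<\mu\le1$. The following orders hold for all sufficiently large $T$, and each is attained by one $e$-process.*

| Hypotheses | One release, $\rho_T$ | Continuous release, $\mathcal R_T$ |
|---|---|---|
| $\ell$ bounded, with essential range $\Delta>0$ | $\le\Delta^2/(2\mu^2)$ | $\asymp\Delta\mu^{-1}\log^{3/2}T$ |
| $P=\mathcal N(0,1)$, $Q=\mathcal N(\lambda,1)$, $\lambda\ne0$ | $O(\log T)$ | $\asymp\lvert\lambda\rvert\mu^{-1}\log^2T$ |
| $P,Q$ exponential with rates $\theta\neq1$ and $1$ | $O(\log^2T)$ | $\asymp\lvert\theta-1\rvert\mu^{-1}\log^{5/2}T$ |

### 4.3 Finite Horizons

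We now let the hypotheses and the privacy level vary with the horizon. Define $\mathcal R_T^{\rm pub}$ and $\mathcal R_T^{\rm proc}$ like $\mathcal R_T$, with the infimum over public $e$-processes and over $e$-processes, respectively.

**Theorem 4.** *Let $T\ge T_0$ and $T^{-1/100}\le\mu\le1$. Let $P,Q$ be Bernoulli laws, where $Q$ gives each outcome probability at least $T^{-2/3}$ and $\Delta=|\ell(1)-\ell(0)|\in(0,1]$. With $\sigma=\Delta/\mu$,*
$$
1+\mathcal R_T\asymp1+\mathcal R_T^{\rm pub}\asymp1+\sigma^2+\min\{\sigma^2\log^2T,\ \sigma\log^{3/2}T\},
$$
$$
1+\mathcal R_T^{\rm proc}\asymp1+\sigma^2+\sigma\log^{3/2}T.
$$

In this range, and up to an additive constant, Gaussian noise is rate-optimal among $e$-sequences when $\sigma^2\log T$ is bounded. By Proposition 1, it is suboptimal by an unbounded factor when both $T$ and $\sigma^2\log T$ tend to infinity.

### 4.4 A Composite Null and an Unknown Alternative

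Let $X_t\in[0,1]$, and let $H_0$ state that each conditional mean is at most $\theta\in(0,1)$. Following Waudby-Smith and Ramdas (2024), use the bets $e_\lambda(x)=1+\lambda(x-\theta)$ for $\lambda\in[0,\Lambda]$, where $0<\Lambda<1/\theta$. Put $\Delta=\operatorname{osc}(\log e_\Lambda)$.

For an i.i.d. alternative $Q$, let $\lambda_Q$ maximize $\mathbb E_Q\log e_\lambda$ over $[0,\Lambda]$. Measure regret against this oracle bet:
$$
R_t=t\,\mathbb E_Q\log e_{\lambda_Q}-\mathbb E_Q\log\tilde E_t .
$$

**Theorem 5.** *There is a $\mu$-GDP $e$-process for $H_0$ such that, for every $Q$ and $t$,*
$$
R_t\le C\frac\Delta\mu\log^{3/2}(2t)+C_{\Delta,\mu}\log(2t),
$$
*where $C_{\Delta,\mu}$ depends only on $\Delta$ and $\mu$.*

*Conversely, suppose $Q$ has mean above $\theta$ and $0<\lambda_Q<\Lambda$. Then the $Q$-essential range $\Delta_Q$ of $\log e_{\lambda_Q}$ is positive. For all sufficiently large $T$, every $\mu$-GDP $e$-sequence for $H_0$ satisfies*
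$$
\max_{t\le T}R_t\ge c\frac{\Delta_Q}{\mu}\log^{3/2}T.
$$

## 5 Discussion

For a bounded log-likelihood ratio and fixed privacy level, batch products lose at least order $\sqrt T$ and correlated log-normal noise loses at least order $\log^2T$. The optimal loss has order $\log^{3/2}T$. It is attained by keeping a Gaussian counter and privately bounding how much that counter overstates the evidence.

These results answer a sequential, log-growth version of the optimality question of Kuang, Gang and Xia (2026). They do not address that paper's question about the power of a single release.

The results concern rates. We have not tuned the constants, the threshold $T_0$ given by the proof is very large, and we make no claim about performance at practical sample sizes. The leading constant of $\sigma\log^{3/2}T$ remains open. So does the exact order at horizons where (5) fails.

---

# Supplementary Material

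## A Technical Proofs

### A.1 Proof of Proposition 1

We use the standard nuclear norm argument for prefix sums (Matoušek, Nikolov and Talwar, 2020; Henzinger, Upadhyay and Upadhyay, 2023).

Let $\Sigma$ be the covariance of $(\xi_1,\dots,\xi_T)$. Since $\mathbb E_Pe^{S_t}=1$, validity gives $R_t=\mathbb E\xi_t\ge\Sigma_{tt}/2$.

Let $A$ be the $T\times T$ lower triangular matrix of ones, with columns $A_u$. Changing record $u$ can shift the vector of log-outputs by $\delta A_u$, for $\delta$ arbitrarily close to $\Delta$. Privacy of a linear functional $b$ of that vector therefore gives
$$
\sigma|\langle b,A_u\rangle|\le(b^\top\Sigma b)^{1/2}.
$$
Let $b_1,\dots,b_T$ be the columns of the orthogonal factor in the polar decomposition of $A$. By Cauchy–Schwarz,
$$
\sigma\|A\|_*=\sigma\sum_u\langle b_u,A_u\rangle\le(T\operatorname{tr}\Sigma)^{1/2}.
$$
The singular values of $A$ are $\{2\sin\frac{(2j-1)\pi}{4T+2}\}^{-1}$ for $1\le j\le T$. Hence
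$$
\|A\|_*\ge\sum_{j\le T}\frac{2T+1}{(2j-1)\pi}\ge\frac T\pi\log T,
$$
and $\operatorname{tr}\Sigma/T\ge\sigma^2\pi^{-2}\log^2T$. ∎

### A.2 Proof of Lemma 1

**Lemma A.1.** *Let $u>0$. Suppose that, for all neighbors and all events,*
$$
\mathbb P(\mathcal M(x)\in B)\le e^{2u}\,\Phi\big(\Phi^{-1}(\mathbb P(\mathcal M(x')\in B))+u\big).
$$
*Then $\mathcal M$ is $8u$-GDP.*

*Proof.* Write the two probabilities as $\Phi(z)$ and $\Phi(z')$. Apply the hypothesis to $B$, and to its complement with the streams exchanged:
$$
\Phi(z)\le e^{2u}\Phi(z'+u),\qquad\Phi(-z')\le e^{2u}\Phi(-z+u).
$$
These inequalities settle the cases $z'=-\infty$ and $z=\infty$. We may thus assume that both are finite and $z-z'>2u$.

If $z+z'\le0$, the interval $[z'+u,(z+z')/2]$ lies in $(-\infty,0]$, where $(\log\Phi)'\ge\sqrt{2/\pi}$. The first inequality then gives
$$
\sqrt{2/\pi}\,\{(z-z')/2-u\}\le2u,
$$
so $z-z'\le8u$. If $z+z'>0$, the second inequality gives the same conclusion. ∎

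*Part (i).* Fix a monitor $j$ and put $u=1/s_j$. Let $\Psi$ be the distribution function of $\mathrm{Exp}(1)$. Given $\xi_j=\xi$, the monitor halts at check $i$ with probability
$$
\{1-\Psi(y_i)\}\prod_{l<i}\Psi(y_l),\qquad y_l=\xi+\gamma_l+4j-uV_l(x).
$$
Replace $x$ by a neighbor $x'$ and $\xi$ by $\xi+u$. Each $y_l$ increases by an amount in $[0,2u]$. The product does not decrease, and the first factor decreases by a factor of at most $e^{2u}$. The probability of not halting does not decrease either.

Summing over any set $B$ of outcomes gives
$$
\mathbb P_x(B\mid\xi)\le e^{2u}\,\mathbb P_{x'}(B\mid\xi+u).
$$
By the Neyman–Pearson lemma for $\mathcal N(0,1)$ against $\mathcal N(u,1)$,
$$
\mathbb E\,\mathbb P_{x'}(B\mid\xi+u)\le\Phi\big(\Phi^{-1}(\mathbb P_{x'}(B))+u\big).
$$
Lemma A.1 shows that the halting index of monitor $j$ is $2^{-j}\mu$-GDP. Since $\sum_j4^{-j}=1/3$, composition and post-processing prove (i).

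*Part (ii).* For finitely many fixed statistics, the probability that monitor $j$ halts tends to zero as $j\to\infty$. Hence $J$ is almost surely finite. The stated inequality holds because $\zeta_{Ji}\ge0$.

*Part (iii).* If $J$ exceeds $j$, then monitor $j$ has halted. If also $V_i\le s_j\gamma_i/2$ for all $i$, then $\zeta_{ji}>\xi_j+\gamma_i/2+4j$ for some $i$. This has probability at most
$$
\sum_i\mathbb Ee^{-\xi_j-\gamma_i/2-4j}\le e^{1/2}e^{-4j}\le2e^{-4j}.\qquad∎
$$

### A.3 Proof of Theorem 1

*Privacy.* Condition on the bets. A record in epoch $k$ lies in $k$ dyadic subintervals, so step 2 has squared privacy parameter at most $\mu^2/6$. Step 1 contributes at most $\sum_k\mu^2/(12k^2)\le\mu^2/6$.

Given the bets and the noisy sums, each $V_t$ has sensitivity at most $1$. The thresholds are admissible, since
$$
\sum_te^{-\gamma_t/2}\le\sum_k2^{k-1}e^{-3k}<0.06.
$$
The bets and noisy sums do not depend on the monitors. We may therefore compose the betting rule, the counter and the monitors in that order. Each has squared parameter at most $\mu^2/3$, and $\tilde E_t$ is a function of their outputs.

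*Validity.* Lemma 1(ii) gives $\hat S_t\le S_t+\Delta s_J(\xi_J+\gamma_t+4J)$. Hence, for all $t$ simultaneously,
$$
\tilde E_t\le\Xi\,e^{S_t},\qquad\Xi=\sum_{j\ge1}2^{-j}\exp\{\Delta s_j\xi_j-\Delta^2s_j^2/2\}.
$$
The variable $\Xi$ is $\mathcal F_0$-measurable and has mean one. Under $H_0$, $\Xi e^{S_t}$ is thus a nonnegative supermartingale with initial mean one. Optional stopping proves validity.

*Loss.* In epoch $k$, $V_t$ is a centered Gaussian variable of variance at most $18k^2/\mu^2$. Also $s_j\gamma_t/2=24\cdot2^jk^{3/2}/\mu$. Therefore
$$
\mathbb P(V_t>s_j\gamma_t/2\text{ for some }t)\le\sum_k2^{k-1}e^{-16\cdot4^jk}\le e^{-4j}.\tag{6}
$$
By Lemma 1(iii), $\mathbb P(J>j)\le3e^{-4j}$ at every time, so $\mathbb E[J4^J]\le C$. It follows that
$$
\mathbb E[S_t-\log\tilde E_t]=\mathbb E\big[8\sigma2^J(\gamma_t+4J)+32\sigma^24^J+J\log2\big]\le C(\sigma k^{3/2}+\sigma^2+1).
$$
Finally, $k\le\log_2(2t)$. ∎

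### A.4 Proof of Theorem 2

We first construct the random descent. For $1\le u\le n$, let $\chi_u\in\mathbb R^n$ have entries $0$ before position $u$, $1/2$ at $u$, and $1$ after $u$. Write $\bar z$ for the mean of the entries of $z$.

**Lemma A.2.** *Let $n=3^h$, $w>0$ and $0<a\le1/12$. For each $z\in\mathbb R^n$ there are a probability vector $\pi(z)$, with entries at least $(5/18)^h$, and positive numbers $D_1(z,u),\dots,D_h(z,u)$, all continuous in $z$, with the following properties. If $U\sim\pi(z)$ and $D_k=D_k(z,U)$, then:*

*(i) $\mathrm{KL}(\pi(z)\,\|\,\mathrm{uniform})\le2a^2h$.*

*(ii) $\mathbb Ez_U-\bar z\ge\frac a3\sum_k(\mathbb ED_k-1000w)$.*

*(iii) For any random $\delta\in[w,1.001w]$, which may depend on $U$,*
$$
\mathbb E\log\frac{\pi_U(z+\delta\chi_U)}{\pi_U(z)}\ge\frac{aw}{15}\sum_k\mathbb E\frac1{D_k}.
$$

*Proof.* Place $1,\dots,n$ in order at the leaves of a ternary tree of depth $h$. Let $\Pi$ be the orthogonal projection of $\mathbb R^3$ onto the plane of vectors with zero sum, and let
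$$
\Omega=\begin{pmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{pmatrix}.
$$
Then $\Omega$ is antisymmetric, $\Omega=\Pi\Omega\Pi$ and $\Omega^2=-3\Pi$.

At an internal node, let $y\in\mathbb R^3$ list the averages of $z$ over its three children. Put
$$
d=\Pi y,\qquad D=\big\{(1000w)^2+|d|^2\big\}^{1/2},\qquad F(d)=\frac{d+\Omega d}{D}.
$$
The vector $F$ has zero sum and $|F|\le2$. Starting at the root, move to child $i$ with probability $(1+aF_i)/3\ge5/18$. Let $\pi(z)$ be the law of the final leaf, and let $D_k$ be the value of $D$ at the $k$-th node visited.

Each step has $\chi^2$-divergence $a^2|F|^2/3\le2a^2$ from the uniform law. This bounds its Kullback–Leibler divergence, and the chain rule gives (i).

Since $\langle\Omega d,d\rangle=0$, one step increases the average of $z$ over the current node, in conditional mean, by
$$
\frac a3\langle F,d\rangle=\frac{a|d|^2}{3D}\ge\frac a3(D-1000w).
$$
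Summing along the path gives (ii).

For (iii), consider a node on the path to $U$, and let $i$ be the child taken. Adding $\delta\chi_U$ to $z$ changes $y$ by $\delta b^i(\theta)$. Here $b^i(\theta)$ has entries $0$ before $i$, $\theta$ at $i$ and $1$ after $i$, and $\theta$ is the average of $\chi_U$ over child $i$.

If the later steps are $i_1,i_2,\dots\in\{1,2,3\}$, then
$$
\theta=\tfrac12+\sum_{l\ge1}3^{-l}(2-i_l).
$$
Each $2-i_l$ has conditional mean $a(F_1-F_3)/3$, evaluated at its own node, which is at most $a$ in absolute value. So the conditional mean $\bar\theta_i$ of $\theta$, given the present node and child, satisfies
$$
|\bar\theta_i-\tfrac12|\le a/2.\tag{7}
$$

The derivative of $F$ with respect to $y$ is
$$
F'=\frac{(I+\Omega)G}{D},\qquad G=\Pi-\frac{dd^\top}{D^2}.
$$
Along a unit vector, the first and second derivatives of $F$ have norms at most $2/D$ and $12/D^2$. Since $1+aF_i\ge5/6$, those of $\log(1+aF_i)$ are at most $3a/D$ and $15a/D^2$ in absolute value.

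We have $|\Pi b^i(\theta)|\le\sqrt{2/3}$. Thus $d$ moves by at most $w$, and $D$ changes by at most $D/1000$ along the way. The Taylor remainder is at most $8aw^2/D^2\le0.008\,aw/D$. Replacing $\delta$ by $w$ in the linear term costs at most $0.003\,aw/D$. Hence this node contributes at least
$$
\frac{aw\,(F'b^i(\theta))_i}{1+aF_i}-0.011\frac{aw}D\tag{8}
$$
to the logarithm in (iii).

Let $\mathsf B$ be the matrix with columns $b^i(1/2)$. Direct multiplication gives $\Pi\mathsf B\Pi=-\Omega/6$. We also have $F'=\Pi F'\Pi$, and $\operatorname{tr}(\Omega G)=0$ because $G$ is symmetric. Therefore
$$
\sum_i\big(F'b^i(\tfrac12)\big)_i=\operatorname{tr}(F'\mathsf B)=-\frac{\operatorname{tr}\{\Omega(I+\Omega)G\}}{6D}=\frac{\operatorname{tr}G}{2D}\ge\frac1{2D}.
$$
By (7), replacing $1/2$ by $\bar\theta_i$ changes this sum by at most $3a/D\le1/(4D)$.

Now average (8) given the node. The step probability $(1+aF_i)/3$ cancels the denominator, so the conditional mean is at least
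$$
\frac{aw}{12D}-0.011\frac{aw}D\ge\frac{aw}{15D}.
$$
Summing over the $h$ levels proves (iii). ∎

We now prove the theorem. Every requirement below that $T$ be large is universal. Put $\bar R=T^{-1}\sum_{t\le T}R_t$, which we may assume is finite. Let
$$
Z_t=\log\tilde E_t-S_t,\qquad Z_0=R_0=0.
$$
By (4), $\mathbb E_Qe^{Z_t}\le1$. Also $Z_t$ is integrable, with $\mathbb E_QZ_t=-R_t$.

**Step 1: Blocks.** Let $h=\lfloor\frac14\log_3T\rfloor$, $n=3^h$ and $B=\lfloor T/(n+1)\rfloor$. For an offset $o\in\{0,\dots,B-1\}$, block $u$ consists of the records $o+(u-1)B+1,\dots,o+uB$. Define
$$
z_u=\tfrac12\big(Z_{o+(u-1)B}+Z_{o+uB}\big),\qquad1\le u\le n.
$$
We regard $z=z(X,Y)$ as a function of the data $X$ and the output $Y=(\tilde E_1,\dots,\tilde E_T)$.

Because $R_t\ge0$, the average of $-\mathbb E_Q\bar z$ over offsets is at most $T\bar R/(nB)\le2\bar R$. Fix an offset with $-\mathbb E_Q\bar z\le2\bar R$.

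Let $m_j=Q(A_j)$ for $j=0,1$, and let $N_j^u$ count the records of block $u$ in $A_j$. Put $\eta=T^{-1/30}$. Let $\mathcal G$ be the event that $|N_j^u/(Bm_j)-1|\le\eta$ for all $u$ and $j$. Since $Bm_j\ge T^{1/12}/3$, Chernoff's bound gives
$$
Q^T(\mathcal G^c)\le4n\exp(-T^{1/60}/9)\le\eta\le\tfrac12 .
$$
The variable $e^{Z_t}-1-Z_t$ is nonnegative and has mean at most $R_t$. Hence $\mathbb E[-Z_t\mid\mathcal G]\le2R_t+1$. Together with convexity of the exponential, this gives
$$
-\mathbb E[\bar z\mid\mathcal G]\le4\bar R+1,\qquad\mathbb E[e^{z_u}\mid\mathcal G]\le2.\tag{9}
$$

**Step 2: Changing one record.** Fix $a\in(0,1/12]$. Define a law $\mathbf P$, with expectation $\mathbf E$, as follows.

1. Draw $X\sim Q^T(\cdot\mid\mathcal G)$ and $Y\sim\mathcal M(X)$.
2. Draw $U\sim\pi(z(X,Y))$.
3. Choose uniformly a record of block $U$ that lies in $A_1$. Replace it by an independent draw from $Q(\cdot\mid A_0)$, and call the new stream $X^*$.

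Then $z(X^*,Y)=z(X,Y)+\delta\chi_U$ for some $\delta\in[w,1.001w]$. Put
$$
\Theta=\log\frac{\pi_U(z(X^*,Y))}{\pi_U(z(X,Y))},\qquad\mathcal L=\log\frac{d\mathcal M(X)}{d\mathcal M(X^*)}(Y),\qquad\Gamma=\frac{m_0N_1^U(X)}{m_1N_0^U(X^*)}.
$$
Writing out the expectation gives
$$
Q^T(\mathcal G)\,\mathbf E\big[\Gamma e^{\Theta-\mathcal L}\big]=\sum_u\sum_{i\in\text{block }u}\int_{x\in\mathcal G,\ x_i\in A_1}\int_{x_i^*\in A_0}\frac{\int\pi_u(z(x^*,y))\,\mathcal M(x^*)(dy)}{m_1N_0^u(x^*)}\,Q(dx_i^*)\,Q^T(dx).
$$
Drop the restriction $x\in\mathcal G$. Integrating $x_i$ over $A_1$ cancels $m_1$. Summing over those $i$ with $x_i^*\in A_0$ cancels $N_0^u(x^*)$. Since $\sum_u\pi_u=1$, the right side is at most one.

On $\mathcal G$ we have $\Gamma\ge(1-\eta)/(1+2\eta)\ge e^{-4\eta}$. Also $Q^T(\mathcal G)\ge e^{-2\eta}$. Jensen's inequality therefore gives
$$
\mathbf E\Theta\le\mathbf E\mathcal L+6\eta\le\mathbf E\mathcal L+\mu^2/2,\tag{10}
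$$
where we used $\mu^2\ge T^{-1/50}$.

**Step 3: Privacy forces fluctuation.** Define $\mathbf P_0$ in the same way, but with $U$ uniform and independent of $(X,Y)$. Lemma A.2(i) gives $\mathrm{KL}(\mathbf P\|\mathbf P_0)\le2a^2h$.

Under $\mathbf P_0$, the law of $Y$ given $(X,X^*)$ is $\mathcal M(X)$. Thus (2) applies, and $e^{-\mathcal L}$ has mean one. Since $d\mathbf P/d\mathbf P_0\le n$, $\mathcal L$ is integrable under $\mathbf P$. By (3),
$$
\mathbf E\mathcal L\le\inf_{\lambda>0}\Big\{\frac{2a^2h}\lambda+\frac{(\lambda+1)\mu^2}2\Big\}=2\mu a\sqrt h+\frac{\mu^2}2.
$$
Suppose that $a\sqrt h\ge\mu$. Then (10) and Lemma A.2(iii) give
$$
\frac{aw}{15}\sum_k\mathbf E\frac1{D_k}\le3\mu a\sqrt h.
$$
By Cauchy–Schwarz,
$$
\sum_k\mathbf ED_k\ge\frac{h^2}{\sum_k\mathbf E(1/D_k)}\ge\frac{\sigma h^{3/2}}{45}.
$$
Since $w\le\sigma$, we have $1000wh\le\sigma h^{3/2}/90$ for large $T$. Lemma A.2(ii) now yields
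$$
\mathbf Ez_U-\mathbf E\bar z\ge\frac{a\sigma h^{3/2}}{270}.\tag{11}
$$

**Step 4: Validity turns fluctuation into regret.** Apply (3) to $\mathbf P$ and $\mathbf P_0$, using (9). This gives $\mathbf Ez_U\le2a^2h+\log2$. By (9) and (11),
$$
4\bar R+2+2a^2h\ge\frac{a\sigma h^{3/2}}{270}.
$$
Take $a=\min\{1/12,\ \sigma\sqrt h/1080\}$. If $a\sqrt h\ge\mu$, we obtain
$$
4\bar R+2\ge\frac{a\sigma h^{3/2}}{540}\ge c\min\{\sigma h^{3/2},\sigma^2h^2\}.
$$
If $a\sqrt h<\mu\le1$, then $h\ge144$ forces $\sigma h<1080$, and the claim follows from $\bar R\ge0$. Since $h\asymp\log T$, this proves the first assertion.

For an $e$-process, the change of measure in (4) gives $\mathbb E_Qe^{Z_\tau}\le1$ at every stopping time $\tau\le T$ of $\mathcal F_t$. Stopping when $Z_t$ first reaches $y>0$ shows that $Q(\max_{t\le T}Z_t\ge y)\le e^{-y}$. Hence
$$
\mathbf Ez_U\le\mathbb E\Big[\max_{0\le t\le T}Z_t\ \Big|\ \mathcal G\Big]\le2.
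$$
Using (9) and (11) with $a=1/12$ proves the second assertion. ∎

### A.5 Proof of Theorem 3

We need two facts about a single release. They adapt to GDP the coupling and clipping arguments of Jacobsen et al. (2026), which build on Huber (1965) and Canonne et al. (2019).

**Lemma A.3.** *Let $\tilde E$ be a $\mu$-GDP $e$-value based on $t$ records. For any law $Q'$ at total variation distance $\varepsilon$ from $Q$,*
$$
\mathbb E_Q\log\tilde E\le t\,\mathrm{KL}(Q'\|P)+\tfrac12\mu^2(t^2\varepsilon^2+t\varepsilon).
$$

*Proof.* If $x,x'$ differ in $d$ records, group privacy and (3) give
$$
\mathbb E[\log\tilde E\mid x]\le\log\mathbb E[\tilde E\mid x']+\mu^2d^2/2.
$$
Couple $x\sim Q^t$ and $x'\sim(Q')^t$ so that $d\sim\mathrm{Bin}(t,\varepsilon)$, and average. Then apply (3) to $(Q')^t$ and $P^t$. ∎

**Lemma A.4.** *Suppose $P\ne Q$. For each $t$ there are $b_-<0<b_+$ with the following properties. Let $f^{(t)}$ be $\ell$ clipped to $[b_-,b_+]$, and put $\Delta_t=b_+-b_-$ and $\varepsilon_t=\Delta_t/(\mu^2t)$. With $p,q$ denoting densities of $P,Q$,*
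$$
\int(e^{b_-}p-q)_+=\int(q-e^{b_+}p)_+=\varepsilon_t.\tag{12}
$$
*The measure $Q'=e^{f^{(t)}}P$ is a probability law at total variation distance $\varepsilon_t$ from $Q$. The quantity*
$$
r_t=t\big(K-\mathbb E_Qf^{(t)}\big)+\frac{\Delta_t^2}{2\mu^2}
$$
*is a sum of two nonnegative terms, and $r_t\le4\rho_T+2$ whenever $t\le T$.*

*Proof.* At $b_\pm=0$, both integrals in (12) equal $\mathrm{TV}(P,Q)$. As $b_\pm$ move away from zero, each integral tends continuously to zero and is strictly decreasing while positive. Setting both equal to $\varepsilon\in(0,\mathrm{TV}(P,Q)]$ thus defines a continuous, strictly decreasing width $b_+-b_-$ that vanishes at the right endpoint. Choose $\varepsilon$ at which this width equals $\mu^2t\varepsilon$.

The claims about $Q'$ follow from (12). So does the identity
$$
\mathbb E_Qf^{(t)}=\mathrm{KL}(Q'\|P)+\Delta_t\varepsilon_t.
$$
By (3), $\mathbb E_Qf^{(t)}\le K$. Lemma A.3 gives $\rho_t\ge r_t-\Delta_t/2$. Since $\Delta_t\le\sqrt{2r_t}\le r_t+1/2$, it follows that $r_t\le2\rho_t+1/2$.

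For $t\le T$, apply the canonical mechanism to $\exp\sum_{i\le t}f^{(T)}(X_i)$. Its regret is at most $r_T$, so $\rho_t\le r_T\le2\rho_T+1/2$. Combining the two bounds proves the last claim. ∎

**Lower bound.** Clearly $\mathcal R_T\ge\rho_T$. Since $\ell$ is nonconstant, $W(\sqrt T)$ is bounded away from zero for large $T$.

Let $\alpha=1/(2\sqrt T)$, and let $m$ be the midpoint of $q_-(\sqrt T)$ and $q_+(\sqrt T)$. Each of the events $\{\pm(\ell-m)\ge W(\sqrt T)/2\}$ has $Q$-probability at least $\alpha$. Since $\mathbb E_Q|\ell|<\infty$, Markov's inequality gives $|m|=O(\sqrt T)$. It also shows that mass at least $\alpha/2$ of each event satisfies $|\ell-m|=O(\sqrt T)$.

On each side, these values of $|\ell-m|$ are covered by $O(\log T)$ intervals $[y,1.001y]$ with $y\ge W(\sqrt T)/2$. For large $T$, one interval on each side has mass at least $T^{-2/3}$. If their left endpoints are $y_0$ and $y_1$, then Theorem 2 applies with $w=y_0+y_1\ge W(\sqrt T)$. For large $T$, its minimum equals the second term and the additive constant is negligible. This proves the lower bound.

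**Construction.** In epoch $k$, let $n=2^{k-1}$, $q_\pm=q_\pm(n)$ and $\sigma_k=\Delta_n/\mu$. Let $\psi$ denote clipping to the interval of Lemma A.4 for sample size $n$. Define
$$
f_k=\psi(\min\{\ell,q_+\}),\qquad g_k=\psi(\min\{\max\{\ell,q_-\},q_+\}),\qquad w_k=\operatorname{osc}g_k.
$$
Then $e^{f_k}$ is a bet, $0\le g_k-f_k\le\Delta_n$, and $w_k\le\min\{W(n),\Delta_n\}$. The two scores differ only on $A=\{\ell<q_-\}$, and $Q(A)\le1/(2n)$.

We will count $g_k$, which has the smaller range, and occasionally certify that its sum is close to that of $f_k$. Put $\kappa_k=\mathbb E_P(e^{g_k}-e^{f_k})$, so that $e^{g_k-\kappa_k}$ is also a bet. With $Q'$ as in Lemma A.4,
$$
\kappa_k\le e^{\Delta_n}Q'(A)\le e^{\Delta_n}\Big(\frac1{2n}+\varepsilon_n\Big).
$$
The *checkpoints* of epoch $k$ are the integers $u=n-1+i(1+\lfloor1/\kappa_k\rfloor)$ with $i\ge0$ and $u<2n$. If $\kappa_k=0$, the only checkpoint is $n-1$. Their number $N_k$ is at most $1+n\kappa_k$, so
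$$
\log N_k\le2\sigma_k+\log(2/\mu).\tag{13}
$$
For each time $t$ in the epoch, the last checkpoint $u\le t$ satisfies $\kappa_k(t-u)\le1$.

In epoch $k$, run steps 1–3 of Algorithm 2 with $g_k$ as the score of every record, including earlier ones, and with $w_k$ in place of $\Delta$. This gives an unbiased estimate $\hat S_t$ of $\sum_{i\le t}g_k(X_i)$. Pass two kinds of statistics to a single copy of Algorithm 1:

- At each time $t$, pass $\{\hat S_t-\sum_{i\le t}g_k(X_i)\}/w_k$, with threshold $\gamma_t=6k^{3/2}$. Read this as $0$ if $w_k=0$.
- For each checkpoint $u$, at time $\max\{u,n\}$, pass $\sum_{i\le u}(g_k-f_k)(X_i)/\Delta_n$, with threshold $\gamma_k'=2\log(4k^2N_k)$.

Both kinds have sensitivity at most $1$ given the noisy sums. The thresholds are admissible because $0.06+\sum_k1/(4k^2)<1$.

Let $J$ be the report after all checks made at time $t$, and put $v_{jk}=s_j(w_k+\Delta_n)$. Release
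$$
\tilde E_t=\frac{\exp\big\{\hat S_t-s_Jw_k(\gamma_t+4J)-s_J\Delta_n(\gamma'_k+4J)-v_{Jk}^2/2-1\big\}}{2^{J+1}k^2N_k}.
$$
The privacy argument of Section A.3 applies unchanged.

**Validity.** For a checkpoint $u$ of epoch $k$, define
$$
M_t^{k,u}=\exp\Big\{\sum_{i\le\min(t,u)}f_k(X_i)+\sum_{u<i\le t}(g_k(X_i)-\kappa_k)\Big\}.
$$
This is a nonnegative $P$-supermartingale starting at one. Apply Lemma 1(ii) to the check at time $t$ and to the check for the last checkpoint $u$, and use $\kappa_k(t-u)\le1$. It follows that $\tilde E_t$ is at most the $(J,k,u)$ term of
$$
M_t=\sum_{j,k,u}\frac{\exp\{v_{jk}\xi_j-v_{jk}^2/2\}}{2^{j+1}k^2N_k}\,M_t^{k,u}.
$$
This sum is a nonnegative supermartingale for $\mathcal F_t$, with $\mathbb EM_0=\sum_k1/(2k^2)<1$. Hence $\tilde E_t$ is an $e$-process.

**Regret.** Under $Q$, every checkpoint statistic of epoch $k$ is at most the number $O_k$ of records among the first $2n$ that lie in $A$. We have $\mathbb Ee^{O_k}\le e^{e-1}<6$ and $s_j\gamma_k'/2\ge16j\log(4k^2)$. Therefore
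$$
\sum_k\mathbb P(O_k>s_j\gamma'_k/2)\le\sum_k6(4k^2)^{-16j}\le e^{-4j}.
$$
With (6) and Lemma 1(iii), this gives $\mathbb P(J>j)\le4e^{-4j}$. Hence $\mathbb E[J4^J]\le C$ at all times.

Next, $\mathbb E_Qg_k\ge\mathbb E_Qf_k\ge\mathbb E_Qf^{(n)}-\Delta_n/(2n)$. Since $t<2n$, we have $tK-\mathbb E_Q\hat S_t\le2r_n+\Delta_n$. Consequently,
$$
R_t^*\le2r_n+C\big\{w_kk^{3/2}/\mu+\sigma_k^2+(1+\sigma_k)\log(2kN_k)\big\}.
$$
For $t\le T$, Lemma A.4 gives $\sigma_k^2\le2r_n\le8\rho_T+4$. Using (13), we obtain for large $T$
$$
\max_{t\le T}R_t^*\le C\Big\{\rho_T+\min\Big(\frac{W(T)}\mu,\sqrt{1+\rho_T}\Big)\log^{3/2}T+\log^2\frac{\log T}\mu\Big\}.\tag{14}
$$
The minimum is eventually bounded away from zero, so the last term is absorbed for large $T$. This proves the upper bound. Under either alternative in (5), the right side of (14) is at most a universal multiple of the lower bound.

**Condition (5) holds infinitely often.** Suppose it fails for all large $T$. Then $\rho_T<\log^3T$, so Lemma A.4 gives $\Delta_T=O(\log^{3/2}T)$ and $\varepsilon_T=o(T^{-1/2})$. By (12),
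$$
Q(\ell>b_++1)\le2\varepsilon_T,\qquad Q(\ell<b_--1)\le\varepsilon_T.
$$
Hence $W(\sqrt T)\le\Delta_T+2=O(\log^{3/2}T)$.

On the other hand, $W(T)>4W(\sqrt T)$ for all large $T$. Starting from a large integer and squaring repeatedly, $W$ then grows at least as fast as a multiple of $\log^2T$ along the resulting sequence. This is a contradiction. ∎

### A.6 Proof of Corollary 1

In the three models, respectively,
$$
W(T)\to\Delta,\qquad W(T)\sim2|\lambda|\sqrt{2\log T},\qquad W(T)\sim|\theta-1|\log T.
$$
In the first model, the canonical mechanism gives $\rho_T\le\Delta^2/(2\mu^2)$.

In the other two, clip $\ell$ to $[-y,y]$ and subtract a constant to obtain $f$ with $\mathbb E_Pe^f=1$. Then
$$
K-\mathbb E_Qf\le\mathbb E_Q(\ell-y)_++e^{-y}P(\ell<-y).
$$
The right side is at most $1/T$ for some $y=O(\sqrt{\log T})$ in the normal model, and for some $y=O(\log T)$ in the exponential model. The canonical mechanism then gives $\rho_T\le1+2y^2/\mu^2$.

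In every case $\rho_T=o(W(T)\log^{3/2}T)$ and $W(T)\asymp W(\sqrt T)$ for large $T$. Theorem 3 gives the stated orders. ∎

### A.7 Proof of Theorem 4

*Upper bounds.* Theorem 1 bounds all three quantities by $C(1+\sigma^2+\sigma\log^{3/2}T)$.

For the remaining bound, let $O_t$ collect the noisy sums computed by time $t$ in steps 1–2 of Algorithm 2, with $\ell$ as the score. Release the likelihood ratio of $O_t$ under $Q$ against $P$. This is private by post-processing. It is a $P$-martingale for the filtration of $O_t$, and hence a public $e$-process. By (3), its expected logarithm under $Q$ is at least
$$
\mathbb E_Q\hat S_t-\log\mathbb E_Pe^{\hat S_t}\ge tK-9k^2\sigma^2
$$
in epoch $k$. Thus $\mathcal R_T\le\mathcal R_T^{\rm pub}\le C\sigma^2\log^2T$.

*Lower bounds.* Theorem 2 with $w=\Delta$ gives the terms involving $\log T$.

For the term $\sigma^2$, put $m=\Delta/(2\mu^2)\le T^{1/50}$. Obtain $Q'$ from $Q$ by moving mass $m/T$ from the outcome with larger $\ell$ to the other outcome. Bounding $\mathrm{KL}(Q'\|Q)$ by the $\chi^2$-divergence gives
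$$
T\,\mathrm{KL}(Q'\|P)\le TK-m\Delta+2m^2T^{-1/3}.
$$
For large $T$ we have $2T^{-1/3}\le\mu^2/2$. Lemma A.3 then yields
$$
R_T\ge m\Delta-\mu^2m^2-\mu^2m/2=(\sigma^2-\Delta)/4\ge(\sigma^2-1)/4.\qquad∎
$$

### A.8 Proof of Theorem 5

*The betting rule.* Put $\beta=\min\{e^{-2\Delta}/2,\ \mu/(14\Delta)\}$. Use $\lambda=0$ in the first epoch. For each later epoch, draw $\lambda$ from the density $\hat\nu$ on $[0,\Lambda]$ proportional to $\prod_ie_\lambda(X_i)^\beta$, where $i$ ranges over the previous epoch.

Each record affects one draw, and changes its density by a factor of at most $e^{2\beta\Delta}$. By Lemma A.1 the rule is $8\beta\Delta$-GDP, and $8\beta\Delta\le\mu/\sqrt3$. Thus Theorem 1 applies.

*The loss from learning.* We use the localization argument of Catoni (2007). Let
$$
Y_\lambda=\log\frac{e_\lambda(X)}{e_{\lambda_Q}(X)}\in[-\Delta,\Delta],\qquad H(\lambda)=-\mathbb E_QY_\lambda.
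$$
The function $H$ is convex and nonnegative, with $H(\lambda_Q)=0$. The first-order condition at $\lambda_Q$ gives $\mathbb E_Qe^{Y_\lambda}\le1$.

Put $\varphi(y)=e^y-1-y$. Then $\mathbb E_Q\varphi(Y_\lambda)\le H(\lambda)$, and $\varphi(\beta y)\le\beta^2e^{2\Delta}\varphi(y)$ on $[-\Delta,\Delta]$. Hence
$$
\mathbb E_Qe^{\beta Y_\lambda}\le1-\beta H(\lambda)/2\le e^{-\beta H(\lambda)/2}.\tag{15}
$$

Suppose the previous epoch has $n$ records, and let $\hat H$ be the empirical version of $H$. Define
$$
Z(b)=\int_0^\Lambda e^{-bnH(\lambda)}d\lambda,\qquad\hat Z=\int_0^\Lambda e^{-\beta n\hat H(\lambda)}d\lambda.
$$
Then $\hat\nu=e^{-\beta n\hat H}/\hat Z$. Apply (3) to $\hat\nu$, the reference density $e^{-\beta nH/4}/Z(\beta/4)$, and the function $\beta n(H/2-\hat H)$. Take expectations over the data. By (15) and Jensen's inequality, the logarithmic term has nonpositive mean. What remains is
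$$
\frac{\beta n}4\,\mathbb EH(\lambda)\le\log Z(\beta/4)-\mathbb E\log\hat Z\le\log\frac{Z(\beta/4)}{Z(\beta)}.
$$
The last step uses convexity of $\log\hat Z$ as a function of $\hat H$.

Convexity of $H$ gives $H(\lambda_Q+(\lambda-\lambda_Q)/4)\le H(\lambda)/4$. A change of variables then gives $Z(\beta)\ge Z(\beta/4)/4$. Therefore $\mathbb EH(\lambda)\le4\log4/(\beta n)$.

The next epoch has $2n$ records, so its expected loss against the oracle bet is at most $12/\beta$. The first epoch loses at most $\Delta$. Summing over epochs and adding the bound of Theorem 1 proves the first assertion.

*The converse.* At an interior maximizer, $\mathbb E_Q[(X-\theta)/e_{\lambda_Q}(X)]=0$. Hence $dP=dQ/e_{\lambda_Q}$ is a probability law with mean $\theta$. Every $e$-sequence for $H_0$ is an $e$-sequence for this $P$, with $\ell=\log e_{\lambda_Q}$ and the same regret.

If $X$ were constant under $Q$, the first-order condition would force $X=\theta$, contrary to the assumption on the mean. So $\Delta_Q>0$ and $W(\sqrt T)\to\Delta_Q$. The lower bound of Theorem 3 completes the proof. ∎
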